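# One Outlier Suffices: A Worst-Case Impossibility Theorem for Minimum Divergence Estimation with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several minimum divergence estimators, including the one derived from the *t*-entropy, have asymptotic breakdown point $1/2$. We show that no divergence has a finite-sample version of this guarantee that is uniform over models. Call any function of the sample and of one candidate distribution a *criterion*. Fix a sample size $n$, a number of candidates $M$ and a separation. In every sufficiently large dimension $d$, each criterion has a model of $M$ separated normal distributions with the following property: with probability at least $1-2/M$, adversarially replacing **one** observation prevents the true distribution from being the unique minimizer. A blind guess fails with probability $1-1/M$, whereas at large separation a majority vote withstands any minority of outliers. The same impossibility holds for densities on $[0,1]$ and for distributions on the integers. The dimension needed for one outlier is not explicit. For a fraction of outliers we find the threshold: at fixed $M$ and separation, non-randomized criteria can withstand a positive fraction, uniformly over models, if and only if $d=O(n)$.

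## 1 Introduction

Minimization is one of the basic principles of statistics, information theory and machine learning. Each candidate distribution receives a number measuring its disagreement with the data, and the candidate with the smallest number is reported. For maximum likelihood this number is built from the logarithm, and one bad observation can dominate it. A large literature therefore looks for a better measure of disagreement. This paper asks how much robustness the best possible measure can provide.

### 1.1 A Brief History of Breakdown in Minimum Divergence Estimation

Beran (1977) showed that minimizing the Hellinger distance to a density estimate can be both efficient and robust. Tamura and Boos (1986) obtained a breakdown point of at least $1/4$ for multivariate location and scatter, in every dimension. Simpson (1987) obtained $1/2$ for count data, and Park and Basu (2004) obtained $1/2$ for a class of disparities.

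Chakraborty, Paul and Das (2021) argued that the information in an event should be bounded, and replaced the logarithm by the inverse tangent. Their *t*-entropy leads to the divergence
$$D_t(p\|q)=\int p\tan^{-1}(p/q)-\frac{\pi}{4},$$
whose minimizer has asymptotic breakdown point at least $1/2$ under conditions like those of Park and Basu. Roy et al. (2023) proved dimension-free bounds for the $S$-divergences and presented them as support for using these estimators in high dimensions. Roy et al. (2026) treat a still larger class. In all these results the model is fixed and the sample size is effectively infinite.

A second tradition compares candidates in pairs. It includes the robust tests of Huber (1965) and the estimators of Le Cam (1973), Yatracos (1985), Birgé (2006) and Baraud, Birgé and Sart (2017). These have finite-sample guarantees that are uniform over models of a given size. However, their assessment of one candidate depends on which other candidates are present.

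The closest negative results known to us concern either particular methods or composite alternatives. Maronna (1976) bounded the breakdown point of affine equivariant M-estimators by $1/(d+1)$. Aiyer et al. (2026), who call our criteria *score functions*, showed that the likelihood cannot rank models by total variation even approximately, although a pairwise algorithm can. Diakonikolas, Kane and Stewart (2017) and Canonne et al. (2023) showed that robustly testing a normal mean against all distant alternatives needs order $d$ observations. Their bounds hide the alternative from the test, whereas a criterion is evaluated at every candidate.

**Table 1: Some criteria covered by our results.** Here $\hat p$ is any density estimate computed from the sample.

| Method | Criterion |
|---|---|
| Maximum likelihood | $-\sum_i\log f_\theta(x_i)$ |
| Trimmed likelihood | the same sum without its largest terms |
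| Hellinger distance | $\int(\sqrt{\hat p}-\sqrt{f_\theta})^2$ |
| Density power divergence | $\int f_\theta^{1+\beta}-\frac{1+\beta}{n\beta}\sum_i f_\theta(x_i)^\beta$ |
| *t*-divergence | $D_t(\hat p\Vert f_\theta)$ |
| Distance to any pilot estimate | $\lvert\hat\theta(x)-\theta\rvert$ |

**Motivation.** One might hope that a suitably bounded divergence, with suitable smoothing, would give the guarantees of the second tradition by a single minimization. We show that this is impossible. Minimization ranks the candidates, and the transitivity of that ranking is already incompatible with uniform resistance to one outlier.

Our contributions are the following.

- In sufficiently high dimension, every criterion has a finite, well-separated normal model in which it survives one outlier at most twice as often as a blind guess (Theorem 1). The criterion may be designed specifically for the normal family.
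- The same holds for models of densities on $[0,1]$ or on the integers, and in particular for the *t*-estimator with any density estimate (Corollary 1).
- For normal models of fixed size and separation, non-randomized criteria can withstand a positive fraction of outliers exactly when $d=O(n)$ (Theorem 2 and Corollary 2).

## 2 Background

### 2.1 Models, Criteria and Outliers

We observe $X=(X_1,\dots,X_n)$, independent with law $N(\theta,I_d)$. An *$(M,\alpha)$-model* is a set $\Theta\subset\mathbb R^d$ of $M$ points at pairwise distances at least $\alpha$. We write $\Phi$ for the standard normal distribution function, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

**Definition 1.** A *criterion* is a Borel function $L(x,\theta)\in[-\infty,\infty]$ of a sample $x$ and one candidate $\theta$. A *randomized* criterion also depends on a real seed $\omega$ that is independent of the data.

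A criterion may depend on $n,d,M$ and $\alpha$ in any way. It may not depend on the positions of the other candidates. Following Donoho and Huber (1983), outliers replace observations and are chosen after the sample has been seen. The seed, if there is one, is seen as well.

**Definition 2.** The criterion *survives $r$ outliers* at $\theta\in\Theta$ if
$$L(y,\theta)<L(y,\theta')$$
for all $\theta'\in\Theta\setminus\{\theta\}$ and all samples $y$ that differ from $X$ in at most $r$ places. We denote by $S_r(L;M,\alpha)$ the infimum of the probability of this event over all $(M,\alpha)$-models $\Theta$ and all true means $\theta\in\Theta$.

Such events are complements of projections of Borel sets, so they are universally measurable. Measurability is understood in this sense throughout.

### 2.2 Axiomatic Description and Examples

Our negative results use only that the relation $L(x,\theta)<L(x,\theta')$ is transitive and irreflexive. They therefore remain true if ties are broken by a fixed Borel ordering.

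They also cover any Borel rule that selects one member of each finite set of candidates and keeps its selection when unselected candidates are deleted. The choices of such a rule from pairs are transitive, since a cycle on three candidates would leave it no consistent choice from the triple. In this form, Theorem 1 is a statistical relative of the theorem of Arrow (1951).

**Example 1 (Blind guess).** Partition $\mathbb R^d$ into cubes of diameter less than $\alpha$ and give them independent uniform labels. Let $L(x,\theta)$ be the label of the cube containing $\theta$. Then $S_r(L;M,\alpha)=1/M$ for every $r$.

**Example 2 (Majority vote).** Let each observation vote for its nearest candidate. With probability at least $1-nM\Phi(-\alpha/2)$, all the original observations vote for the truth, which then wins after any replacement of fewer than $n/2$ of them. This holds in every dimension, so for large $\alpha$ the estimation problem itself is easy.

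## 3 Statement and Proof of the One-Outlier Theorem

### 3.1 Formulation

**Theorem 1.** *Let $n\ge1$, $M\ge2$ and $\alpha,\gamma>0$. There is $d_0=d_0(n,M,\alpha,\gamma)$ such that, for all $d\ge d_0$, every criterion, randomized or not, satisfies*
$$S_1(L;M,\alpha)\le \frac2M\left(1-2^{-M}\right)+\gamma. \tag{1}$$

For small $\gamma$ the bound is below $2/M$, and by Example 1 it is optimal within a factor of two. For two candidates it equals $3/4+\gamma$.

The proof keeps the data fixed and moves the candidate.

**Definition 3.** A *state* is a triple $Z=(\omega,X,\theta)$. The *initial law* of a state is given by $\theta\sim N(0,dI_d)$ and $X_i=\theta+\xi_i$, with independent standard normal vectors $\xi_i$. For $D>0$ and $h\in\mathbb R^n$, a *$(D,h)$-move* takes $Z$ to $Z'=(\omega,X,\theta')$, where
$$\theta'=\theta+\sqrt{D/d}\;\zeta+\frac1d\sum_{i=1}^n h_i(X_i-\theta)$$
and $\zeta$ is a fresh standard normal vector. We call $D$ the *scale*. We write $Z\succ Z'$ if $L(X,\theta)<L(X,\theta')$.

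For large $d$, a move has squared length about $D$, and it changes $|X_i-\theta|^2$ by $D-2h_i$, up to noise of order $\sqrt D$. Thus $h_i$ controls the vote of observation $i$. When $h=0$, the new point is chosen without using the data and can serve as a wrong candidate. When $h=D\mathbf 1/2$, the two states are asymptotically exchangeable.

We shall show that surviving one outlier lets us change one coordinate of $h$ freely, and that transitivity then lets us change all of them. This parallels the proof of Arrow's theorem in which unions of powerless coalitions are shown to be powerless (Kirman and Sondermann, 1972). The difficulty is to avoid losing probability at each of the $n$ steps, and we overcome it by using widely separated scales.

### 3.2 Properties of the moves

We begin with two lemmas, which are proved in Appendix A. Chains of moves start from the initial law. The symbol $\simeq$ means that the total variation distance between two laws tends to zero as $d\to\infty$, with all other parameters fixed.

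**Lemma 1.**

*(a) If $Z\to Z'$ is a $(D,h)$-move, then $(Z',Z)\simeq$ the pair produced by a $(D,D\mathbf 1-h)$-move. In particular, $Z'\simeq Z$.*

*(b) If $Z\to Z'\to Z''$ are a $(D,h)$-move and a $(D',h')$-move, then $(Z,Z',Z'')\simeq$ the triple in which the last candidate is replaced by*
$$\theta+\sqrt{D/d}\;\zeta+\sqrt{D'/d}\;\zeta'+\frac1d\sum_i(h_i+h_i')\xi_i .$$

*(c) Let $\theta',\theta''$ come from conditionally independent $(D,se_i)$- and $(D,s'e_i)$-moves of the same state. Then $(\omega,(X_j)_{j\ne i},\theta,\theta',\theta'')\simeq$ the same vector with $s=s'=0$.*

*(d) The pairs produced by a $(D,h)$-move and a $(D,h')$-move are within $|h-h'|/(2\sqrt D)$ in total variation.*

**Lemma 2.** *If $\zeta,\zeta'$ are independent standard normal vectors and $0\le F\le1$, then*
$$\operatorname{Var}\Big(E\big[F(\sqrt D\,\zeta+\sqrt{D'}\,\zeta')\mid\zeta\big]\Big)\le \frac{D}{D+D'} .$$

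Suppose that Theorem 1 is false. For the rest of Section 3, fix an infinite set of dimensions and, in each of them, a criterion violating (1). Fix also a nonprincipal ultrafilter on this set. We write $\mathbf E$ and $\mathbf P$ for the limits of expectations and probabilities along the ultrafilter. This limit is always taken first, with the parameters of the moves fixed.

Consider uniformly bounded sequences $f$ of measurable functions of the state, one function for each dimension. The form $\langle f,f'\rangle=\mathbf E[f(Z)f'(Z)]$ gives a Hilbert space $\mathcal H$, after removing null sequences and completing.

The $[0,1]$-valued sequences form a convex set $\mathcal B\subset\mathcal H$. This set is closed, because it is a metric ultraproduct and hence complete. We fix a representing sequence for each element of $\mathcal B$ that we use, and suppress the dimension from the notation.

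Put $T_{D,h}f(Z)=E[f(Z')\mid Z]$ for a $(D,h)$-move. By Lemma 1(a) and (b), these operators are contractions of $\mathcal H$ that preserve $\mathcal B$ and $\mathbf E$, and
$$T_{D,h}T_{D',h'}=T_{D+D',h+h'},\qquad T_{D,h}^*=T_{D,D\mathbf 1-h}. \tag{2}$$

The first property says that averages at large scales do not depend on $h$.

**Property 1 (Ergodicity).** *For each $f\in\mathcal B$ there is $\Pi f\in\mathcal B$ that is fixed by every $T_{D,h}$ and satisfies*
$$\lim_{D\to\infty}\sup_h\|T_{D,h}f-\Pi f\|=0 .$$

*Proof.* By (2), the operators $Q_D=T_{D,D\mathbf 1/2}$ form a semigroup of self-adjoint contractions. The norm $\|Q_Df\|$ is nonincreasing in $D$, and $\langle Q_Df,Q_{D'}f\rangle=\|Q_{(D+D')/2}f\|^2$. Hence $Q_Df$ is Cauchy as $D\to\infty$. Let $\Pi f$ be its limit.

By (2) and Lemma 1(d),
$$\|T_{D,h}Q_{D'}f-Q_{D+D'}f\|^2\le\frac{|h-D\mathbf 1/2|}{2\sqrt{D+D'}} .$$
Letting $D'\to\infty$ gives $T_{D,h}\Pi f=\Pi f$.

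Finally, for $D>D'$ we have $T_{D,h}=T_{D-D',\,h-D'\mathbf 1/2}\,Q_{D'}$. Therefore $\|T_{D,h}f-\Pi f\|\le\|Q_{D'}f-\Pi f\|$ for all $h$. ∎

We now bring in the outlier. Let $G_i$ be the indicator that $L(y,\theta)<L(y,\theta')$ for every $y$ agreeing with $X$ outside place $i$. Note that $G_i$ does not depend on $X_i$. Define
$$g_D(Z)=E\Big[\prod_{i=1}^n G_i\,\Big|\,Z\Big]\quad\text{for a $(D,0)$-move},$$
$$V_{D,h}(Z)=P(Z\succ Z'\mid Z)\quad\text{for a $(D,h)$-move}.$$
If $\lambda$ is a finitely supported law of scales, a *$(\lambda,h)$-move* first draws $D$ from $\lambda$. We write $g_\lambda$, $V_{\lambda,h}$ and $T_{\lambda,h}$ for the corresponding averages.

The sequence $N^{-1}\sum_{D=N+1}^{2N}g_D$ is bounded in $\mathcal H$, so a subsequence converges weakly to some $g$. By Mazur's lemma, convex combinations of its tails converge to $g$ in norm. Hence $g\in\mathcal B$, and there are laws $\lambda_1,\lambda_2,\dots$ such that

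- $\lambda_k$ is a finite mixture of uniform laws on sets $\{N+1,\dots,2N\}$ with $N\ge k$;
- $\|g_{\lambda_k}-g\|\to0$.

Let $N_k$ be the largest point in the support of $\lambda_k$. The next property frees one coordinate of $h$.

**Property 2 (One coordinate).** *For all $k$, $i$ and $s\in\mathbb R$,*
$$\mathbf E\,(g-V_{\lambda_k,se_i})_+\le\|g-g_{\lambda_k}\| .$$

*Proof.* Fix $D$, and let $\phi_s(Z)=E[G_i\mid Z]$ for a $(D,se_i)$-move. The inner product $\langle\phi_s,\phi_{s'}\rangle$ is the limiting probability that $G_i=1$ for each of two conditionally independent moves. This event does not involve $X_i$, so by Lemma 1(c) the inner product does not depend on $s,s'$. Hence $\|\phi_s-\phi_0\|=0$.

Pointwise, $g_D\le\phi_0$ and $\phi_s\le V_{D,se_i}$. It follows that $\mathbf E(g_D-V_{D,se_i})_+=0$. Now average over $D$ and use the triangle inequality. ∎

A long move forgets the randomness of a preceding short move, although it retains its shift $h'$.

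**Property 3 (Forgetting).** *Let $Z\to Z'\to Z''$ be a $(\lambda_k,h')$-move followed by a $(\lambda_l,h'')$-move, and put $W=P(Z\succ Z''\mid Z,Z')$. Then*
$$\mathbf E\,|W-V_{\lambda_l,h'+h''}(Z)|\le\sqrt{N_k/l}+N_k/l .$$

*Proof.* Put $h=h'+h''$. Fix the two scales $D,D'$, and let $W_{D'}(Z,Z')$ be the conditional probability of $Z\succ Z''$ at second scale $D'$.

Passing to the triple of Lemma 1(b) leaves the law of $(Z,Z')$ unchanged, so it changes $W_{D'}$ by $o(1)$ in $L^1$. In that triple, $Z\to Z''$ is exactly a $(D+D',h)$-move. Given $Z$, the state $Z'$ is equivalent to $\zeta$, and $Z''$ is a function of $\sqrt D\zeta+\sqrt{D'}\zeta'$. Lemma 2 gives
$$\mathbf E\,|W_{D'}-V_{D+D',h}(Z)|\le\sqrt{D/D'}\le\sqrt{N_k/l}.$$

Average over $D'$. Translating $\lambda_l$ by the integer $D$ changes it by at most $D/l$ in total variation. The average of $V_{D+D',h}$ is therefore within $N_k/l$ of $V_{\lambda_l,h}$. Finally, average over $D$. ∎

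We can now free all the coordinates, without lowering the level $\tau$ in the following statement.

**Property 4 (All coordinates).** *Let $0<\tau<1$ and $a>1-\tau$. Put*
$$C=\{g>\tau\},\qquad \kappa=\Pi 1_C,\qquad I=\{\kappa>a\}.$$
*Then*
$$\lim_{k\to\infty}\ \sup_{h\in\mathbb R^n}\mathbf E\big[1_{C\cap I}\,(\tau-V_{\lambda_k,h})_+\big]=0 .$$

*Proof.* Let $\eta_j(k)$ be the same supremum, restricted to vectors $h$ that vanish after coordinate $j$. We prove that $\eta_j(k)\to0$ by induction on $j$. The case $j=1$ follows from Property 2.

For the induction step, write $h=h'+se_j$, where $h'$ vanishes after coordinate $j-1$. Let $Z\to Z'\to Z''$ be a $(\lambda_k,h')$-move followed by a $(\lambda_l,se_j)$-move. Define $W$ as in Property 3, and put
$$A=\{Z\succ Z',\ Z'\in C\},\qquad u(Z)=\big(\tau-V_{\lambda_l,h}(Z)\big)_+\in[0,1].$$

On $A$, transitivity gives
$$W\ge V_{\lambda_l,se_j}(Z')\ge\tau-(g-V_{\lambda_l,se_j})_+(Z').$$
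Thus
$$1_A\,u\le|W-V_{\lambda_l,h}(Z)|+(g-V_{\lambda_l,se_j})_+(Z').$$
Since $Z'\simeq Z$, Properties 2 and 3 yield
$$\mathbf E[1_A\,u]\le\sqrt{N_k/l}+N_k/l+\|g-g_{\lambda_l}\|. \tag{3}$$

Next put $b=a+\tau-1>0$. For $Z\in I$,
$$\begin{aligned}
P(A\mid Z)&\ge V_{\lambda_k,h'}+T_{\lambda_k,h'}1_C-1\\
&\ge b-(\tau-V_{\lambda_k,h'})_+-|T_{\lambda_k,h'}1_C-\kappa| .
\end{aligned}$$
Multiply by $1_{C\cap I}\,u$ and take expectations. This gives
$$b\,\mathbf E[1_{C\cap I}\,u]\le\mathbf E[1_A\,u]+\eta_{j-1}(k)+\|T_{\lambda_k,h'}1_C-\kappa\| .$$

Take the supremum over $h$ and let $l\to\infty$ with $k$ fixed. By (3),
$$b\limsup_{l\to\infty}\eta_j(l)\le\eta_{j-1}(k)+\sup_{h'}\|T_{\lambda_k,h'}1_C-\kappa\| .$$
The right side tends to zero as $k\to\infty$, by the induction hypothesis and Property 1. ∎

Once $h$ is free, we can choose it at random so that the two states are exchangeable. This limits how often $g$ can be large.

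**Property 5 (Tail bound).** *For $0<\tau<1$, we have $\mathbf P(g>\tau)\le2(1-\tau)$.*

*Proof.* Suppose not, and define $C$ and $\kappa$ as in Property 4. Then $\mathbf E\kappa=\mathbf P(C)>2(1-\tau)$. Choose $a$ with
$$2(1-\tau)<a<\mathbf E\kappa$$
that is not an atom of the limiting law of $\kappa(Z)$. The set $I=\{\kappa>a\}$ has $\mathbf P(I)>0$.

For every move $Z\to Z'$,
$$\mathbf E\big(\kappa(Z')-\kappa(Z)\big)^2=2\|\kappa\|^2-2\langle\kappa,T_{D,h}\kappa\rangle=0 .$$
By the choice of $a$, a move therefore changes membership in $I$ with $\mathbf P$-probability zero. In particular, $\mathbf P(C\cap I)=\langle1_I,T_{D,h}1_C\rangle$. Letting $D\to\infty$ gives
$$\mathbf P(C\cap I)=\mathbf E[1_I\kappa]>0. \tag{4}$$

Draw $Z_0$ from the initial law, $D$ from $\lambda_k$, and $U,U'$ uniformly from $\{\frac12,1,\dots,\frac N2\}^n$, all independently. Obtain $Z$ and $Z'$ from $Z_0$ by independent $(D/2,U)$- and $(D/2,U')$-moves. We estimate
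$$J=\mathbf P(Z\in C\cap I,\ Z\succ Z')$$
in two ways.

First, fix $D,U,U'$. Reverse the move $Z_0\to Z$ by Lemma 1(a), and compose it with $Z_0\to Z'$ by Lemma 1(b). This shows that $(Z,Z')\simeq$ the pair produced by a $(D,\,U'-U+D\mathbf 1/2)$-move. The laws of $U'-U+D\mathbf 1/2$ and $U'-U$ are within $nD/N$ in total variation, and $U'-U$ is independent of $D$. Hence, with $\eta_n(k)$ the supremum in Property 4,
$$J\ge\tau\,\mathbf P(C\cap I)-\eta_n(k)-nN_k/N. \tag{5}$$

Second, given $(Z_0,D)$, the states $Z,Z'$ are independent and identically distributed. Put $p=P(Z\in C\mid Z_0,D)$. At most one of $Z\succ Z'$ and $Z'\succ Z$ holds, so
$$P(Z\in C,\ Z\succ Z'\mid Z_0,D)\le p(1-p)+p^2/2=p-p^2/2 .$$
By Property 1, $\mathbf E|p-\kappa(Z_0)|\to0$ as $k\to\infty$, uniformly in $N$. We may also replace the condition $Z\in I$ by $Z_0\in I$. Therefore
$$J\le\mathbf E\big[1_I(\kappa-\kappa^2/2)\big]+o(1)\le(1-a/2)\,\mathbf E[1_I\kappa]+o(1). \tag{6}$$

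Let $N\to\infty$ and then $k\to\infty$. From (4), (5) and (6) we get $\tau\le1-a/2$, contrary to the choice of $a$. ∎

### 3.3 Proof of Theorem 1

By Property 5, the limiting law of $g$ is stochastically smaller than the uniform law on $[1/2,1]$. Hence
$$\mathbf E\,g^{M-1}\le\int_{1/2}^1 2x^{M-1}\,dx=\frac2M\left(1-2^{-M}\right).$$
Choose $k>\alpha^2$ so large that $(M-1)\|g_{\lambda_k}-g\|\le\gamma/2$.

Draw $Z$ from the initial law and put $\theta_1=\theta$. Obtain $\theta_2,\dots,\theta_M$ by conditionally independent $(\lambda_k,0)$-moves of $Z$. These $M$ points are independent of $(\omega,\xi_1,\dots,\xi_n)$. Given the points, $X$ is therefore an ordinary sample from $N(\theta_1,I_d)$. By the law of large numbers, they form an $(M,\alpha)$-model with probability tending to one as $d\to\infty$.

Given $Z$, the criterion survives one outlier at $\theta_1$ with probability $g_{\lambda_k}(Z)^{M-1}$. Our criteria violate (1), so
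$$\frac2M\left(1-2^{-M}\right)+\gamma\ \le\ \mathbf E\,g_{\lambda_k}^{M-1}\ \le\ \frac2M\left(1-2^{-M}\right)+\frac\gamma2 .$$
This contradiction proves the theorem. ∎

## 4 Application to Univariate Data and the *t*-Estimator

The high dimension can be moved from the observations into the shapes of the densities. Let the sample space be $[0,1]$ with Lebesgue measure, or $\mathbb N$ with counting measure. A criterion is now a Borel function $L(x,f)$ of the sample and of a density $f\in L^1$. As in the breakdown assumptions of Chakraborty, Paul and Das (2021), we measure closeness by the overlap $\int\min(f,f')$.

**Corollary 1.** *On either sample space, let $n\ge1$, $M\ge2$ and $\delta>0$, and let $L$ be any criterion, possibly randomized. There are densities $f_1,\dots,f_M$ with pairwise overlaps at most $\delta$ for which the following holds. With probability at least $1-2/M$, a sample from $f_1$ can be changed in one place into a sample $y$ with $L(y,f_j)\le L(y,f_1)$ for some $j\ne1$.*

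*Proof.* Choose $\alpha$ with $2\Phi(1-\alpha/2)\le\delta$, take $\gamma<2^{1-M}/M$, and let $d=d_0(n,M,\alpha,\gamma)$. We define a Borel map $\Psi$ from $\mathbb R^d$ to the sample space, and let $f_\theta$ be the density of the image of $N(\theta,I_d)$.

For $[0,1]$, let $\Psi$ be a Borel isomorphism carrying $N(0,I_d)$ to Lebesgue measure. It preserves overlaps, which equal $2\Phi(-|\theta-\theta'|/2)$.

For $\mathbb N$, enumerate a partition of $\mathbb R^d$ into cubes of diameter one, and let $\Psi$ return the number of the cube. Suppose $|\theta-\theta'|\ge\alpha$. The test that picks the mean nearer to the centre of the observed cube has both error probabilities at most $\Phi(1-\alpha/2)$. The overlap is at most their sum.

In both cases $\theta\mapsto f_\theta$ is continuous in $L^1$. Apply Theorem 1 to the criterion $L\big((\Psi(x_i))_{i\le n},f_\theta\big)$. ∎

In these models, let each observation vote for the density that is largest at it. This rule withstands fewer than $n/2$ outliers with probability at least $1-nM\delta$.

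**Remark 1.** Corollary 1 applies to $D_t(\hat p\|f)$ for every measurable density estimate $\hat p$, including kernel estimates with data-driven bandwidths. It does not contradict the asymptotic breakdown theorems of Section 1.1, which fix the model before letting $n$ grow. It shows that no sample size depending only on the number and separation of the candidates makes their conclusion valid, even for one outlier. No other choice of divergence can repair this.

## 5 Application to Moderate Dimensions

Theorem 1 gives no explicit value of $d_0$. If a small fraction of outliers is allowed, the obstruction appears as soon as $d$ is a large multiple of $n$, and two candidates suffice.

**Theorem 2.** *Let $\alpha>0$.*

1. *Let $m\ge4$ be an integer, $n\ge8m^3$ and $d\ge8(1+\alpha^4)m^7n$. Every non-randomized criterion satisfies*
$$S_{3n/m}(L;2,\alpha)\le e^{-n/(2m^2)}.$$
*The two means witnessing this can be taken at distance at most $3\alpha$.*

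2. *Let $\sigma=2+\sqrt{d/n}$ and $0<\epsilon\le\min\{1/4,\ \alpha^2/(24\sigma)^2\}$. There is a non-randomized criterion such that, for every $M$,*
$$S_{\epsilon n}(L;M,\alpha)\ge1-e^{-n/2}-Me^{-n\alpha^2/32}.$$

The first part hides a supermajority cycle, of the kind familiar in spatial voting (Greenberg, 1979), in random directions. It then amplifies the failure probability by concentration, as in the poisoning attacks of Mahloujifar, Diochnos and Mahmoody (2019). The second part is an application of the resilience argument of Steinhardt, Charikar and Valiant (2018).

*Proof.* **Proof of part (1).** Index the coordinates of $\mathbb R^m$ by $\mathbb Z_m$, and put $\rho=2\alpha/\sqrt{m(m-1)}$. For $j,q\in\mathbb Z_m$ define
$$a_j(q)=\rho\,\big((q-j)\bmod m\big),\qquad z_q=\rho\binom m2e_q .$$
Then $a_{j+1}-a_j=\rho(me_j-\mathbf 1)$ has length $2\alpha$. Each $a_j$ lies in the simplex with vertices $z_q$, so $|z_q-a_j|^2\le2\alpha^2m^2$. For $q\ne j$, the vector $z_q-a_j$ has coordinate sum zero and $j$-th coordinate zero. Hence
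$$\langle z_q-a_j,\ a_{j+1}-a_j\rangle=0\qquad(q\ne j). \tag{7}$$

Split the $n$ indices into $m$ groups of size at most $2n/m$, and let $q(i)$ be the group of $i$. Let $B$ be a $d\times m$ matrix with independent $N(0,1/d)$ entries, and independently let $\theta_*\sim N(0,R^2I_d)$. Set
$$\theta_j=\theta_*+Ba_j,\qquad X_i=\theta_*+Bz_{q(i)}+\xi_i .$$
Take $R$ so large that, for each $j$, the laws of $(\theta_j,B,\xi)$ and $(\theta_*,B,\xi)$ are within $1/(4m)$ in total variation.

The values $L(X,\theta_j)$ cannot increase strictly all the way round the cycle. So for some $j$,
$$P\big(L(X,\theta_{j+1})\le L(X,\theta_j)\big)\ge1/m .$$
Put $v=B(a_{j+1}-a_j)$ and $Y_i=B(z_{q(i)}-a_j)+\xi_i$, so that $\theta_{j+1}=\theta_j+v$ and $X_i=\theta_j+Y_i$. At a cost of $1/(4m)$, we may take $\theta_j$ independent of $(B,\xi)$. By Chebyshev's inequality, $|v|\in[\alpha,3\alpha]$ except with probability at most $4/d\le1/(4m)$. By (7), the vector $Y=(Y_i)_{q(i)\ne j}$ is independent of $v$. Let $\nu$ be its law.

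For fixed $(\theta,v)$, let $F$ be the set of values of $Y$ for which the observations $\theta+Y_i$ can be completed, on group $j$, to a sample $y$ with $L(y,\theta+v)\le L(y,\theta)$. By averaging, there is a pair $(\theta,v)$ with $|v|\in[\alpha,3\alpha]$ and $\nu(F)\ge1/(2m)$. Fix this pair.

Let $\nu_0$ be the standard normal law on the same space as $\nu$. Under $\nu$, the $d$ spatial coordinates are independent, each with covariance $I+\Gamma/d$, where $\Gamma$ is the Gram matrix of the vectors $z_{q(i)}-a_j$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\mathrm{KL}(\nu\|\nu_0)\le\frac{\operatorname{tr}\Gamma^2}{4d}\le\frac{\alpha^4m^4n^2}{d}\le\frac n{8m^3}.$$
Data processing gives $\nu(F)\log(1/\nu_0(F))\le\mathrm{KL}(\nu\|\nu_0)+\log2$. As $n\ge8m^3$, it follows that
$$\nu_0(F)\ge e^{-n/(2m^2)} .$$

Let $\Delta(Y)$ be the number of observations that must be changed to reach $F$. The bounded differences inequality (McDiarmid, 1989) gives $\nu_0(F)\,\nu_0(\Delta\ge r)\le e^{-r^2/n}$. Taking $r=n/m$, we obtain
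$$\nu_0(\Delta\ge n/m)\le e^{-n/(2m^2)} .$$
Outside an event of this probability, a sample from $N(\theta,I_d)$ can be corrupted successfully. Change fewer than $n/m$ observations to reach $F$, and then change group $j$.

**Proof of part (2).** Call a sample $x$ *regular* if the matrix with rows $x_i-\bar x$ has operator norm at most $\sigma\sqrt n$. A standard normal $n\times d$ matrix has norm at most $\sqrt n+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Centring does not increase the norm, so $X$ is regular with probability at least $1-e^{-n/2}$.

The regular samples within $\epsilon n$ replacements of $y$ form a compact semialgebraic set. Let $\hat\theta(y)$ be the mean of its lexicographically first member, or $0$ if the set is empty. Put $L(y,\theta)=|\hat\theta(y)-\theta|$.

If $x$ is regular and an index set $K$ omits at most $2\epsilon n\le n/2$ indices, then the mean over $K$ satisfies
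$$|\bar x_K-\bar x|=\frac1{|K|}\Big|\sum_{i\notin K}(x_i-\bar x)\Big|\le2\sigma\sqrt{2\epsilon}.$$
Suppose that $X$ is regular and that $y$ is within $\epsilon n$ replacements of it. Then $X$ and the sample defining $\hat\theta(y)$ agree on such a set $K$. Hence
$$|\hat\theta(y)-\bar X|\le6\sigma\sqrt\epsilon\le\alpha/4 .$$

For a wrong candidate $\theta+v$, we have $\langle\bar X-\theta,v/|v|\rangle<\alpha/4$ except with probability at most $e^{-n\alpha^2/32}$. In that case $\langle\hat\theta(y)-\theta,v/|v|\rangle<|v|/2$, so $\hat\theta(y)$ is strictly nearer to $\theta$ than to $\theta+v$. A union bound completes the proof. ∎

**Corollary 2.** *Fix $M\ge2$, $\alpha>0$ and a sequence of dimensions $d_n$. There exist $\epsilon>0$ and non-randomized criteria $L_n$ with $S_{\epsilon n}(L_n;M,\alpha)\to1$ if and only if $\sup_n d_n/n<\infty$.*

*Proof.* If the ratio is bounded, use part (2). Otherwise, take an integer $m\ge\max(4,3/\epsilon)$ and use part (1) along a subsequence on which $d_n/n\to\infty$. Adding $M-2$ distant candidates cannot increase the probability of survival. ∎

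## 6 Conclusion

Bounded measures of information can give a high asymptotic breakdown point in a fixed model. We have shown that no measure of disagreement turns this into a finite-sample guarantee that is uniform over separated models of a given size and over dimensions. In the worst case, one outlier reduces every criterion to within a factor of two of blind guessing. For a positive fraction of outliers, non-randomized criteria need a sample size proportional to the dimension, even to decide between two normal means. Guarantees like those of Le Cam, Yatracos and Birgé therefore require the assessment of a candidate to depend on its competitors.

Three quantitative questions remain open: the size of $d_0$, the necessity of the factor of two, and the exact rate at which the tolerable fraction of outliers decays with $d/n$.

## References

Aiyer, S., Mansour, Y., Moran, S., and Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

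Arrow, K. J. (1951). *Social Choice and Individual Values*. Wiley.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42.

Canonne, C., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023). The full landscape of robust mean testing. *FOCS*.

Chakraborty, S., Paul, D., and Das, S. (2021). *t*-Entropy: a new measure of uncertainty with some applications. *ISIT*. arXiv:2105.00316.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

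Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. *A Festschrift for Erich L. Lehmann*.

Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. *Econometrica*, 47.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36.

Kirman, A. P. and Sondermann, D. (1972). Arrow's theorem, many agents, and invisible dictators. *J. Econom. Theory*, 5.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1.

Mahloujifar, S., Diochnos, D. I., and Mahmoody, M. (2019). The curse of concentration in robust learning. *AAAI*.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Park, C. and Basu, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. *Bull. Inform. Cybernet.*, 36.

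Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Roy, S., Basu, S., Ghosh, A., and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *J. Amer. Statist. Assoc.*, 82.

Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *J. Amer. Statist. Assoc.*, 81.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13.

## Appendix A: Proofs from Section 3.2

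**Proof of Lemma 1.** Suppose that covariance matrices $\Sigma_d,\Sigma_d'$ of a fixed size have the same positive definite limit and differ by $O(1/d)$. Then
$$\mathrm{KL}\big(N(0,\Sigma_d)\,\|\,N(0,\Sigma_d')\big)=O(d^{-2}).$$
By additivity and Pinsker's inequality, the $d$-fold products are within $O(d^{-1/2})$ in total variation.

Apart from the independent seed, every law in (a)–(c) is such a product over the $d$ spatial coordinates. It therefore suffices to compare covariances in one coordinate.

Put $w=\sqrt d\,(\theta'-\theta)=\sqrt D\,\zeta+d^{-1/2}\sum_ih_i\xi_i$. The pair $(Z,Z')$ is encoded by
$$\big(\theta/\sqrt d,\ \xi_1,\dots,\xi_n,\ w\big).$$
Up to errors $O(1/d)$, its covariance matrix is $\operatorname{diag}(1,\dots,1,D)$, except for the entries $\operatorname{Cov}(\xi_i,w)=h_i/\sqrt d$.

(a) The reversed pair is encoded by
$$\big(\theta/\sqrt d+w/d,\ (\xi_i-w/\sqrt d)_{i\le n},\ -w\big).$$
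Its covariance has the same form, with
$$\operatorname{Cov}(\xi_i-w/\sqrt d,\,-w)=(D-h_i)/\sqrt d+O(1/d).$$

(b) The second scaled increment is
$$\sqrt{D'}\,\zeta'+d^{-1/2}\sum_ih_i'\xi_i-d^{-1}\Big(\sum_ih_i'\Big)w .$$
Deleting the last term changes the covariances by $O(1/d)$. The limiting covariance is $\operatorname{diag}(1,\dots,1,D,D')$.

(c) The scaled increments are $\sqrt D\zeta+s\xi_i/\sqrt d$ and $\sqrt D\zeta'+s'\xi_i/\sqrt d$. Once $\xi_i$ is omitted from the vector, $s$ and $s'$ enter its covariance only through $s^2/d$, $s'^2/d$ and $ss'/d$.

(d) Given $Z$, the two laws of $\theta'$ are normal with covariance $(D/d)I_d$. Their Kullback–Leibler divergence is
$$\frac{1}{2Dd}\Big|\sum_i(h_i-h_i')\xi_i\Big|^2,$$
whose expectation is $|h-h'|^2/(2D)$. Pinsker's inequality gives the claim. ∎

**Proof of Lemma 2.** Put $\varrho=\sqrt{D/(D+D')}$, and regard $F$ as a function of the standard normal vector $\varrho\zeta+\sqrt{1-\varrho^2}\,\zeta'$. Conditioning on $\zeta$ multiplies its Hermite component of degree $j$ by $\varrho^j$. The variance of the conditional expectation is therefore at most $\varrho^2\operatorname{Var}F\le\varrho^2$. ∎
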